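# Consistent Density Estimation using Layer-wise Gaussianization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Gaussianization builds a normalizing flow one layer at a time, each layer correcting one-dimensional projections of the data. For general data, its known guarantees concern weak convergence of the transformed distribution, which does not make the density estimate consistent. We give a scheme of this type whose Kullback–Leibler loss tends to zero almost surely for every density of finite entropy, a condition that is also necessary. Projections are read modulo one along random integer directions, and each layer is one stochastic gradient step on one sample. The main step is to show that the flow cannot hide entropy at scales finer than those it inspects. As a consequence, any two distributions of finite entropy can be matched in total variation. With several projections per layer, the scheme attains the minimax rate for Hölder densities up to logarithmic factors.

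## I. Introduction

Transforming an unknown distribution into a simple one is a basic task in unsupervised learning. Given samples from a density $f$, one looks for an invertible map $S$ under which the data become Gaussian or uniform. The Jacobian of $S$ then estimates $f$, and $S^{-1}$ generates new samples. Such maps are used in exploratory analysis [1], density estimation [2]–[4], color transfer [5], and generative modeling [6].

The oldest constructions proceed layer by layer [1]–[4]. One picks directions, moves the corresponding marginals toward the reference distribution, freezes the layer, and repeats. Only one-dimensional problems are ever solved. The classical analysis follows Huber [7]: each layer lowers the Kullback–Leibler (KL) divergence by the divergence of the marginals it corrects. These decrements are summable, which leads to weak convergence of the transformed data [2], [5].

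This argument does not identify the limit of the KL divergence, which is the loss being minimized. A flow can make all marginals look correct by stirring the data into fine filaments, while its density estimate remains wrong. To our knowledge, it has been open whether a flow trained layer by layer from one-dimensional projections can be consistent for general data.

We answer this question affirmatively. Our contributions are the following.

- We give a one-pass, layer-wise scheme whose KL loss tends to zero almost surely for every density of finite entropy. No smoothness or positivity is assumed, and the tuning does not depend on the density.
- We deduce a sliced scheme that matches any two distributions of finite entropy in total variation.
- For Hölder densities of order at most one that are bounded away from zero, we prove the minimax KL rate up to logarithmic factors.

Our layers differ from those of [3] in two ways: the projections are periodic, and the marginal corrections are smoothed and damped. We do not decide whether the undamped scheme with orthogonal rotations converges in KL.

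### A. Related Work

Weak convergence of marginal matching to a standard Gaussian target is studied in [2], [5], [8], and monotonicity of the KL divergence in [3]. Rates are known for Gaussian inputs [9], [10]. For the continuous-time flow with a Gaussian target, a rate is known in sliced Wasserstein distance [11]. The result of [12] for general targets relies on assumptions about the iterates and the critical points. Tabak and Vanden-Eijnden [4] introduced the idea, which we use, of fitting each layer by a small step of likelihood ascent. Their analysis concerns a continuum limit.

Other guarantees for normalizing flows assume that the optimization succeeds. Universality theorems assert that a good flow exists [13], [14]. Statistical rates are proved for global minimizers of an empirical loss [15], [16]. The layer-wise analysis in [17] assumes that every multivariate block is learned accurately. Our results bound the error of the training procedure itself.

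Our layers are planar flows [18] with random Fourier features [19]. Their mean dynamics is a smoothed Coulomb gradient flow [20], [21], and the comparison function in the proof of Theorem 2 comes from the explicit solution of that flow along trajectories. The idea of limiting mixing by integrating a bound on the velocity gradient along trajectories is due to Crippa and De Lellis [22].

## II. Problem Setup

We work on the unit cube with opposite faces identified, $\mathbb T=\mathbb R^d/\mathbb Z^d$, and use the uniform reference distribution. Data in $\mathbb R^d$ are brought to this setting by applying the normal distribution function $\Phi$ to each coordinate. The symbol $|\cdot|$ denotes the Euclidean norm, the Frobenius norm, the torus distance, or Lebesgue measure.

Let $X_1,X_2,\ldots$ be i.i.d. with unknown density $f$ on $\mathbb T$.

**Definition 1** (Flow estimate). For a smooth orientation-preserving diffeomorphism $S_t$ of $\mathbb T$, the density estimate is $g_t=\det\nabla S_t$. If $X\sim f$, then $S_t(X)$ has the density $u_t$ given by $u_t\circ S_t=f/g_t$. The loss is
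$$H_t=\mathrm{KL}(f\,\|\,g_t)=\int u_t\log u_t .$$

For $r>0$, let $K_r$ be the density of $\mathcal N(0,r^2I)$ modulo one. Its Fourier coefficients are $\widehat K_r(\xi)=e^{-2\pi^2r^2|\xi|^2}$ for $\xi\in\mathbb Z^d$. Put
$$Z_r=\sum_\xi\widehat K_r(\xi),\qquad \pi_r(\xi)=\widehat K_r(\xi)/Z_r .$$
For $r\le1$ we have $(2\pi r^2)^{-d/2}\le Z_r\le(2/r)^d$. Define the ridge fields
$$\psi_\xi(x)=\frac{\xi}{2\pi|\xi|^2}\sin(2\pi\xi\cdot x)\quad(\xi\ne0),\qquad\psi_0=0 .$$

**Definition 2** (Periodic sliced flow). Fix a width $m\ge1$, bandwidths $r_t\le1$, and step sizes $0<\eta_t\le1/2$. Start from $S_1=\mathrm{id}$. At step $t$, draw $\xi_{t,1},\ldots,\xi_{t,m}$ independently from $\pi_{r_t}$ and set
$$T_t(x)=x+\frac{\eta_t}{m}\sum_{i=1}^m\psi_{\xi_{t,i}}\big(x-S_t(X_t)\big),\qquad S_{t+1}=T_t\circ S_t. \tag{1}$$

Each $T_t$ is the identity plus a smooth periodic $1/2$-Lipschitz map, so it is a diffeomorphism.

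For $m=1$ and $\xi\neq0$, the layer moves points only along $\xi$. It acts on the projection $y=\xi\cdot x$ through the distribution function of $1+\eta_t\cos2\pi(y-z)$, where $z=\xi\cdot S_t(X_t)$. This density is a damped kernel estimate of the wrapped marginal, so (1) is a marginal uniformization step. It is also one gradient step on the log-likelihood of $X_t$, started at the identity, among the ridge layers with Jacobian determinant $1+a\cos2\pi y+b\sin2\pi y$.

## III. Density Estimation using the Periodic Sliced Flow

We first bound the total progress of the layers and show that this bound limits mixing. Consistency follows from these two facts. We then give a finite-sample rate. All proofs are in Appendix A.

**Assumption 1.**

(I) The density satisfies $\int f\log f<\infty$.

(II) The width $m$ is fixed, $r_t=t^{-\alpha}$ with $\alpha=1/(4d)$, and $\eta_t=\min\{1/2,\,Z_{r_t}/t\}$.

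Condition (I) is necessary: $\log g_t$ is bounded, so without (I) the loss is infinite for every $t$.

Write
$$\gamma_t=\frac{\eta_t}{Z_{r_t}},\qquad D_t=\sum_{\xi\ne0}\widehat K_{r_t}(\xi)\,|\widehat u_t(\xi)|^2 .$$
Thus $D_t$ measures the non-uniformity that is visible at resolution $r_t$. Under (II) we have $\eta_t\le2^dt^{-3/4}$ and $\gamma_t\le1/t$, with $\gamma_t=1/t$ for large $t$.

**Proposition 1** (Finite dissipation). *Under Assumption 1, almost surely $H_t$ converges and $\sum_t\gamma_tD_t<\infty$.*

This is the analogue of the classical argument, and it gives weak convergence along a subsequence. Weak convergence alone does not control the density estimate.

**Example 1** (Mixing without learning). Let $d=2$, and let $S_t$ be the $t$-th power of the map $(x_1,x_2)\mapsto(2x_1+x_2,\,x_1+x_2)$. By the Riemann–Lebesgue lemma, $u_t$ converges weakly to the uniform density for every $f$. Yet $g_t\equiv1$, and the loss never changes.

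The next result excludes this behavior for the flow (1). Near most transformed points, the Jacobian accumulated after a fixed time $n$ is almost constant at the current resolution.

**Proposition 2** (Regularity at the working resolution). *Under Assumption 1, the following holds almost surely. For all $A\ge1$ and $\delta\in(0,\alpha/2]$, there are numbers $\varepsilon_n\to0$ and measurable functions $R_n:\mathbb T\to[0,\infty]$ with $\int R_nf\to0$ such that, for all large $n$ and all $t\ge n$,*
$$|S_ty-S_tx|\le Ar_te^{-3-R_n(x)} \tag{2}$$
*implies*
$$|S_ny-S_nx|\le A\Big(\frac nt\Big)^{\alpha/2},\qquad
\Big|\log\frac{g_t}{g_n}(y)-\log\frac{g_t}{g_n}(x)\Big|\le2\varepsilon_n+R_n(x)+\frac{2\delta}\alpha . \tag{3}$$

The reason is a comparison of rates. Deformation at a rate below $\delta\gamma_t$ is slower than the decrease of $r_t$, so it is harmless. Deformation above that rate is paid for by the dissipation in Proposition 1.

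**Theorem 1** (Consistency). *Under Assumption 1, $\mathrm{KL}(f\,\|\,g_t)\to0$ almost surely.*

**Corollary 1.** *Under Assumption 1(II), each of the following holds almost surely.*

1. *Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and let $\mathrm{KL}(p\,\|\,\varphi)<\infty$. Run the flow on the images under $\Phi$ of samples from $p$. Then the image of $p$ under $\Phi^{-1}\circ S_t\circ\Phi$ converges to $\varphi$ in KL, and $\mathrm{KL}\big(p\,\|\,\varphi\cdot(g_t\circ\Phi)\big)\to0$.*
2. *Let $f$ and $f'$ have finite entropy, with flows $S_t$ and $S'_t$. Then the image of $f$ under $(S_t')^{-1}\circ S_t$ converges to $f'$ in total variation.*
3. *If $f$ has finite entropy, then $\frac1n\sum_{t\le n}\log g_t(X_t)\to\int f\log f$.*

For $m=1$, the map in part 2 is a composition of monotone one-dimensional transports, and the target need not be close to a Gaussian.

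Finite entropy alone gives no rate, so we now assume smoothness.

**Theorem 2** (Finite-sample rate). *Let $0<\beta\le1$ and $L\ge1$. Suppose that $1/L\le f\le L$ and $|f(x)-f(y)|\le L|x-y|^\beta$. Run (1) on $n$ samples with the constant parameters*
$$r=n^{-1/(2\beta+d)},\qquad m=\lceil Z_r\rceil,\qquad \eta=\frac{Z_r}{n}\log\frac{1}{r^\beta(\log n)^5}.$$
*There are $C$ and $n_0$, depending only on $(d,\beta,L)$, such that for $n\ge n_0$, with probability at least $1-1/n$,*
$$\mathrm{KL}(f\,\|\,g_{n+1})\le C(\log n)^{10}\,n^{-2\beta/(2\beta+d)} .$$

**Remark 1.** For $L>1$, the minimax KL rate over this class is $n^{-2\beta/(2\beta+d)}$ [23]. The transport estimators of [16] attain minimax rates without logarithmic factors and cover higher smoothness, but they are defined by global optimization of a likelihood. The estimator in Theorem 2 is computed in one pass, with $O(n^2md)$ arithmetic operations once the directions are drawn.

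## IV. Conclusion

A normalizing flow trained layer by layer from one-dimensional projections can drive its KL loss to zero for every density of finite entropy. The same procedure matches arbitrary pairs of such densities and is nearly minimax on Hölder classes. Two questions remain: rates for smoothness above one, and KL convergence of undamped Gaussianization with orthogonal rotations. The latter scheme corrects coarse features much more often than fine ones, so the comparison of rates behind Proposition 2 does not apply to it.

## Appendix A: Proof of Technical Results

Let $\mathbb E_t$ denote expectation given the first $t-1$ steps. The constants $C,c>0$ may change from line to line.

Put $B_t=\nabla T_t-I$. This matrix is symmetric, with $|B_t|\le\eta_t$ and $|\operatorname{tr}B_t|\le\eta_t$. Since $s-s^2\le\log(1+s)\le s$ for $|s|\le1/2$,
$$0\le\operatorname{tr}B_t-\log\det(I+B_t)\le\eta_t^2. \tag{4}$$

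Define the matrix-valued kernel
$$\Gamma_r(z)=\sum_{\xi\ne0}\widehat K_r(\xi)\frac{\xi\xi^{\mathsf T}}{|\xi|^2}e^{2\pi i\xi\cdot z}.$$
Averaging $B_t(y)$ over the directions gives $\gamma_t\Gamma_{r_t}(y-S_tX_t)$. Averaging also over $X_t$ gives
$$\mathbb E_tB_t=\gamma_tV_t,\qquad V_t:=\Gamma_{r_t}*u_t,\qquad b_t:=\operatorname{tr}V_t=K_{r_t}*u_t-1. \tag{5}$$
Let $\rho_t=K_{r_t/\sqrt2}$ and $W_t=\Gamma_{r_t/\sqrt2}*u_t$. Then $V_t=\rho_t*W_t$, and Parseval's identity gives
$$D_t=\int b_tu_t=\|\rho_t*u_t-1\|_2^2=\|W_t\|_2^2 . \tag{6}$$

We also use two elementary bounds. First,
$$\pi_r(|\xi|>k)\le Ce^{-\pi^2r^2k^2}. \tag{7}$$
Second, $B_t$ is Lipschitz with constant $C\max_i|\xi_{t,i}|$, so $\gamma_tV_t$ is Lipschitz with constant $C/r_t$.

**Lemma 1** (Freedman's inequality [24]). *Let $\zeta_t$ be martingale differences with $|\zeta_t|\le b$, whose conditional variances sum to at most $v$. Then*
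$$\mathbb P\Big(\max_k\Big|\sum_{t\le k}\zeta_t\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2(v+bz)}\Big).$$

*Proof of Proposition 1.* By the chain rule,
$$H_{t+1}=H_t-\int u_t\log\det(I+B_t).$$
Relations (4)–(6) give $\mathbb E_tH_{t+1}\le H_t-\gamma_tD_t+\eta_t^2$. Since $\sum_t\eta_t^2<\infty$, the process
$$H_t+\sum_{s<t}\gamma_sD_s+\sum_{s\ge t}\eta_s^2$$
is a nonnegative supermartingale, and it converges almost surely. As $H_t\ge0$, the nondecreasing middle term is bounded. Hence it converges, and so does $H_t$. ∎

**Lemma 2** (The noise is uniformly negligible). *Under Assumption 1, almost surely there are numbers $\varepsilon_n\to0$ such that, for all $n\le s\le t$, $x\in\mathbb T$, and $e\ne0$,*
$$\log\frac{|\nabla S_s(x)e|}{|\nabla S_t(x)e|}\le\varepsilon_n+\sum_{j=s}^{t-1}\gamma_j|V_j(S_jx)|, \tag{8}$$
$$\Big|\log\frac{g_t(x)}{g_s(x)}-\sum_{j=s}^{t-1}\gamma_jb_j(S_jx)\Big|\le\varepsilon_n . \tag{9}$$

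*Proof.* For a unit vector $e$, let $e_j=\nabla S_j(x)e/|\nabla S_j(x)e|$ and $N_j=(B_j-\gamma_jV_j)(S_jx)$. Put
$$\zeta_j(x,e)=e_j^{\mathsf T}N_je_j,\qquad\zeta_j'(x)=\operatorname{tr}N_j .$$
For fixed $(x,e)$, these are martingale differences bounded by $2\eta_j$. We claim that both series converge uniformly in $(x,e)$, almost surely.

Let $k$ be a power of two. Consider the event that every direction drawn before step $2k$ has norm at most $k$. By (7) and the Borel–Cantelli lemma, this event holds for all large $k$, almost surely.

For $j<2k$, the operator norms of $\nabla S_j$ and its inverse are at most $\exp(2\sum_{i<2k}\eta_i)\le\exp(Ck^{1/4})$. On the event above, $B_j$ and $\gamma_jV_j$ are $Ck$-Lipschitz. The chain rule then shows that $\zeta_j$ and $\zeta'_j$ are $\exp(Ck^{1/4})$-Lipschitz in $(x,e)$. Hence the partial sums over $k\le j<2k$ are determined within $1/k$ by their values on a deterministic net of $\exp(Ck^{1/4})$ points.

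At each net point, apply Lemma 1 with $v=Ck^{-1/2}$ and $b=Ck^{-3/4}$. The partial sums exceed $k^{-1/10}$ in absolute value with probability at most $2\exp(-ck^{3/10})$. Since $3/10>1/4$, a union bound and the Borel–Cantelli lemma bound all these partial sums by $2k^{-1/10}$ for large $k$. Summing over powers of two proves the claim.

Now (9) follows from (4) and $\sum_j\eta_j^2<\infty$. Inequality (8) follows by summing
$$\log|(I+B_j)e_j|\ge\log(1+e_j^{\mathsf T}B_je_j)\ge\zeta_j-\gamma_j|V_j|-\eta_j^2,$$
where the matrices are evaluated at $S_jx$. ∎

**Lemma 3** (Fast deformation costs dissipation). *For $A\ge1$ and $\delta>0$, define*
$$a_t(y)=\sup_{|z|\le Ar_t}\big\{|V_t(y+z)|+Ar_t|\nabla b_t(y+z)|\big\}.$$
*Then $\int(a_t-\delta)_+\,u_t\le C_{A,\delta}D_t$, where $C_{A,\delta}$ depends only on $(d,A,\delta)$.*

*Proof.* We drop the index $t$. For $|z|\le Ar$,
$$\rho(y+z)+r|\nabla\rho(y+z)|\le C_AK_{2r}(y).$$
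This holds for the corresponding Gaussian densities on $\mathbb R^d$, because $|y+z|^2\ge|y|^2/2-|z|^2$, and periodization preserves it. Since $V=\rho*W$ and $b=\rho*\operatorname{tr}W$, we obtain $a\le C_AK_{2r}*|W|$ after enlarging $C_A$.

Let $F=(C_A|W|-\delta)_+$. By (6),
$$\int F\le C_A^2D/\delta,\qquad \|F\|_2\le C_A\sqrt D.$$
Also $\|K_{2r}*u-1\|_2\le\sqrt D$, since $\widehat K_{2r}\le\widehat\rho$. Jensen's inequality and the Cauchy–Schwarz inequality give
$$\int(a-\delta)_+u\le\int(K_{2r}*F)\,u=\int F+\int F\,(K_{2r}*u-1)\le\Big(\frac{C_A^2}\delta+C_A\Big)D. \qquad∎$$

*Proof of Proposition 2.* Fix a sample path on which Proposition 1 and Lemma 2 hold. Define
$$R_n(x)=\sum_{s\ge n}\gamma_s\big(a_s(S_sx)-\delta\big)_+ .$$
By Lemma 3, $\int R_nf\le C_{A,\delta}\sum_{s\ge n}\gamma_sD_s\to0$.

Take $n$ with $\varepsilon_n\le1$, and let $x,y$ satisfy (2). We may assume $R_n(x)<\infty$. Join $S_tx$ to $S_ty$ by a shortest segment. Let $\mathcal C_s$ be the image of this segment under $S_s\circ S_t^{-1}$, and let $l_s$ be its length. We show by backward induction that
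$$l_s\le\tfrac12Ar_s(s/t)^{\alpha/2},\qquad n\le s\le t. \tag{10}$$

For $s=t$ this follows from (2). Suppose it holds at times $s+1,\ldots,t$. Since $T_s^{-1}$ is $2$-Lipschitz, $l_s\le2l_{s+1}\le Ar_s$. Thus, for every $s\le j<t$, the curve $\mathcal C_j$ lies within $Ar_j$ of $S_jx$, and $|V_j|\le a_j(S_jx)$ on it.

Apply (8) to the tangent vectors of the curve. Using $\sum_{j=s}^{t-1}\gamma_j\le1+\log(t/s)$ and $\delta\le\alpha/2$, we get
$$l_s\le l_t\exp\big(1+R_n(x)+\delta+\delta\log(t/s)\big)\le e^{-1}Ar_t(t/s)^{\alpha/2}.$$
Since $r_t=r_s(s/t)^\alpha$, this proves (10).

Taking $s=n$ gives the first inequality in (3). By (10) and the definition of $a_s$,
$$|b_s(S_sy)-b_s(S_sx)|\le a_s(S_sx)\,(s/t)^{\alpha/2}.$$
Multiply by $\gamma_s$ and sum over $n\le s<t$. The result is at most
$$R_n(x)+\delta\sum_{s<t}s^{-1}(s/t)^{\alpha/2}\le R_n(x)+2\delta/\alpha .$$
Applying (9) at $x$ and at $y$ gives the second inequality in (3). ∎

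*Proof of Theorem 1.* Fix a sample path on which Propositions 1 and 2 hold, and let $H_\infty=\lim_tH_t$. Fix $\delta\in(0,\alpha/2]$. Choose $A\ge1$ so large that a vector $G\sim\mathcal N(0,I/2)$ satisfies
$$\mathbb P\Big(|G|\le\frac{\delta A}{4e^4\sqrt d}\Big)\ge\frac1{1+\delta}. \tag{11}$$
Fix a large $n$. For large $t\ge n$, let $\mu$ be the measure with density $u_t$.

**Step 1: Construct a partition.** Let $\kappa$ be the largest integer power of two with $\sqrt d\,\kappa\le Ar_te^{-4}$. For large $t$ we have $\kappa\le1/4$.

When $R_n(x)<\infty$, put $i(x)=\lfloor R_n(x)/\delta\rfloor$, and let $Q(x)$ be the dyadic cube of side $2^{-i(x)}\kappa$ that contains $S_tx$. Since $e^{R_n(x)}\le e\,2^{i(x)}$, every $y$ with $S_ty\in Q(x)$ satisfies (2).

Let $\mathcal Q$ be the family of maximal cubes of this form. These cubes are disjoint and carry all the mass of $\mu$. Write the side of $Q\in\mathcal Q$ as $2^{-i_Q}\kappa$. Maximality implies $i(x)\ge i_Q$ whenever $S_tx\in Q$ and $R_n(x)<\infty$. Therefore
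$$\sum_Q\mu(Q)\,i_Q\le\frac1\delta\int R_nf . \tag{12}$$

Put $P_Q=S_t^{-1}Q$. Since $S_n$ is a fixed smooth diffeomorphism, the first part of (3) gives numbers $\omega_t\to0$ that bound both the diameter of every $P_Q$ and the oscillation of $\log g_n$ on it. Apply the second part of (3) at a point $x$ with $Q(x)=Q$. The oscillation of $\log g_t$ on $P_Q$ is then at most
$$o_Q:=\omega_t+4\varepsilon_n+2\delta(i_Q+1)+4\delta/\alpha .$$

**Step 2: Decompose the loss.** Since $|Q|=\int_{P_Q}g_t$, we have $-\log g_t\le\log(|P_Q|/|Q|)+o_Q$ on $P_Q$. Let $\bar f_t$ equal the average $\mu(Q)/|P_Q|$ of $f$ on each $P_Q$, and zero elsewhere. Integrating against $f$ gives
$$H_t\le\Big(\int f\log f-\int\bar f_t\log\bar f_t\Big)+\sum_Q\mu(Q)\log\frac{\mu(Q)}{|Q|}+\sum_Q\mu(Q)\,o_Q . \tag{13}$$

The cells have diameter at most $\omega_t$, and $f$ vanishes almost everywhere outside them. Approximating $f$ in $L^1$ by continuous functions shows that $\bar f_t\to f$ in $L^1$. By Fatou's lemma, the first term of (13) has upper limit at most zero.

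**Step 3: Bound the entropy of the partition.** Let $U$ range over the dyadic cubes of side $\kappa$. If $Q\subseteq U$, then $\mu(Q)/|Q|\le2^{di_Q}\mu(U)/|U|$. By (12) and Jensen's inequality,
$$\sum_Q\mu(Q)\log\frac{\mu(Q)}{|Q|}\le\frac d\delta\int R_nf+\log\sum_U\frac{\mu(U)^2}{|U|}.$$

Let $U^+$ be the cube concentric with $U$ of side $(1+\delta)\kappa$. Since $\kappa\ge Ar_t/(2e^4\sqrt d)$, condition (11) gives
$$\frac{\mu(U)}{1+\delta}\le\int_{U^+}\rho_t*u_t\le|U^+|+|U^+|^{1/2}\|\rho_t*u_t-1\|_{L^2(U^+)} .$$
Each point lies in at most $2^d$ of the cubes $U^+$. By Minkowski's inequality and (6),
$$\Big(\sum_U\frac{\mu(U)^2}{|U|}\Big)^{1/2}\le(1+\delta)^{d+1}\big(1+2^{d/2}\sqrt{D_t}\big).$$

**Step 4: Pass to the limit.** Since $\sum_t\gamma_t=\infty$, Proposition 1 gives a subsequence along which $D_t\to0$. Taking the limit in (13) along it, and using (12) for the last term, we obtain
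$$H_\infty\le4\varepsilon_n+\Big(2+\frac d\delta\Big)\int R_nf+\Big(2d+4+\frac4\alpha\Big)\delta .$$
Let $n\to\infty$ and then $\delta\to0$. ∎

*Proof of Corollary 1.* For part 1, the transformed samples have density $f$ with $f\circ\Phi=p/\varphi$. Hence $\int f\log f=\mathrm{KL}(p\,\|\,\varphi)<\infty$. Both divergences in the statement equal $H_t$, because KL is invariant under bijections.

For part 2, the $L^1$ distance in question equals $\|u_t-u_t'\|_1$. By Pinsker's inequality, this is at most $\sqrt{2H_t}+\sqrt{2H_t'}$.

For part 3, we have $\mathbb E_t\log g_t(X_t)=\int f\log f-H_t$, and (4) gives $|\log g_t|\le Ct^{1/4}$. Since $\sum_tt^{1/2}/t^2<\infty$, the strong law for martingales applies. ∎

*Proof of Theorem 2.* Constants depend only on $(d,\beta,L)$, and $n$ is large. Put
$$h=r^\beta,\qquad\Lambda=\log n,\qquad\tau=\log\frac1{h\Lambda^5},\qquad\gamma=\frac\tau n .$$
Then $0<\tau\le\Lambda$, $\eta=\gamma Z_r\le C\Lambda h^2$, and $n\gamma^2Z_r\le C\Lambda^2h^2$. Define
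$$\lambda_t=(1-\gamma)^{t-1},\qquad\bar g_t=\lambda_t+(1-\lambda_t)f,\qquad w_t=\frac{g_t-\bar g_t}f,\qquad\Sigma_t=\sum_{s<t}\gamma\|V_s\|_\infty .$$

Let $\sigma$ be the first $t\le n$ at which $\|w_t\|_\infty>\Lambda^{-2}$ or $\Sigma_t>\Lambda$. Set $\sigma=n+1$ if there is no such $t$. For $t\le\sigma$, the functions $g_t$ and $u_t$ are bounded above and below by positive constants, and $\Sigma_t\le\Lambda+1$. All martingales below are stopped at $\sigma$.

Given $X_t$ and the past, $B_t(y)$ is an average of $m$ independent matrices of norm at most $\eta$, each with mean $\gamma\Gamma_r(y-S_tX_t)$. Since $\|\Gamma_r\|_2^2\le Z_r$, for $t<\sigma$ we have
$$\mathbb E_t|B_t(y)|^2\le\frac{\eta^2}m+\gamma^2Z_r\|u_t\|_\infty\le C\gamma^2Z_r . \tag{14}$$

**Step 1: Control distances.** Lift the maps to $\mathbb R^d$. For $x\ne y$,
$$S_{t+1}x-S_{t+1}y=(I+\bar B)(S_tx-S_ty),$$
where $\bar B$ is the average of $B_t$ along the segment from $S_ty$ to $S_tx$. The increment of $\log|S_tx-S_ty|$ is therefore $e^{\mathsf T}\bar Be+O(|\bar B|^2)$, where $e$ is the direction of that segment.

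By (14), this increment has conditional mean at most $\gamma\|V_t\|_\infty+C\gamma^2Z_r$ in absolute value, and conditional variance at most $C\gamma^2Z_r$. It is bounded by $2\eta$. For $z\ge1$, Lemma 1 shows that
$$\Big|\log\frac{|S_tx-S_ty|}{|x-y|}\Big|\le\Sigma_t+1+z\qquad\text{for all }t\le\sigma, \tag{15}$$
except with probability $2\exp\big(-cz/(\Lambda h)^2\big)$.

Let $i_0=\lceil20\log_2n\rceil$. Apply (15) to all pairs in the grids $2^{-i}\mathbb Z^d\cap[-4n,4n]^d$, with $z=1$ for $i=i_0$ and $z=i/4$ for $i>i_0$. Since $(\Lambda h)^{-2}$ exceeds a positive power of $n$, the total failure probability is at most $1/(3n)$.

For $x\in[-3n,3n]^d$, let $x'$ be its rounding to the grid of level $i_0$. Summing over successive roundings gives
$$|S_tx-S_tx'|\le C\sum_{i>i_0}n\,e^{i/4}2^{-i}\le Cn^{-9},\qquad t\le\sigma . \tag{16}$$
The lifted maps move points by at most $n$. Thus any two points of $\mathbb T$ have lifts in $[-3n,3n]^d$ whose images realize the torus distance. Combining (16) with (15) at level $i_0$ gives, on $\mathbb T$,
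$$|x-y|\le Ce^{\Sigma_t}\big(|S_tx-S_ty|+r\big),\qquad t\le\sigma . \tag{17}$$

**Step 2: Control the noise in the density.** Define
$$M_t(x)=g_t(x)-1-\sum_{s<t}\gamma\,g_s(x)\,b_s(S_sx).$$
We have $g_{s+1}=g_s\det(I+B_s\circ S_s)$ and $\det(I+B)=1+\operatorname{tr}B+O(|B|^2)$. By (5) and (14), the increments of $M_t(x)$ are $O(\eta)$, with conditional mean and variance $O(\gamma^2Z_r)$.

Apply Lemma 1 at the $O(n^{20d})$ points of the grid of level $i_0$ in $\mathbb T$. Except with probability $1/(3n)$, we get $|M_t|\le C\Lambda^{3/2}h$ at all these points, for all $t\le\sigma$.

By (7), all directions have norm at most $n^2$, except with probability $1/(3n)$. Then $B_s$ and $\gamma b_s$ are $Cn^2$-Lipschitz. By (16), $|\log g_t(x)-\log g_t(x')|\le Cn^{-6}$, and hence $|M_t(x)-M_t(x')|\le Cn^{-5}$. Therefore
$$\|M_t\|_\infty\le C\Lambda^{3/2}h,\qquad t\le\sigma . \tag{18}$$
The rest of the proof is deterministic, on the event of probability at least $1-1/n$ where (17) and (18) hold.

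**Step 3: Bound the total deformation.** The kernel $\Gamma_r$ has mean zero and satisfies $|\Gamma_r(z)|\le C(r+|z|)^{-d}$. Indeed, comparing Fourier coefficients shows that
$$\Gamma_r=-\frac12\int_{r^2}^\infty\nabla^2K_{\sqrt s}\,ds .$$
The integrand is at most $Cs^{-1-d/2}e^{-|z|^2/(8s)}$ in norm for $s\le1$, and at most $Ce^{-s}$ for $s\ge1$.

Put $q_t=f/\bar g_t-1=\lambda_t(f-1)/\bar g_t$. Its supremum norm and its $\beta$-Hölder constant are at most $C\lambda_t$. For $t<\sigma$ we have $u_t\circ S_t=1+q_t+O(\Lambda^{-2})$. By (17),
$$|u_t(y-z)-u_t(y)|\le C\lambda_t\min\big\{1,\;e^{\beta\Sigma_t}(|z|+r)^\beta\big\}+C\Lambda^{-2}.$$
Integrating against $|\Gamma_r(z)|$ gives
$$\|V_t\|_\infty\le C\lambda_t(1+\Sigma_t)+C/\Lambda .$$
Since $\sum_t\gamma\lambda_t\le1$ and $n\gamma\le\Lambda$, the discrete Grönwall inequality yields $\Sigma_t\le C$ for all $t\le\sigma$.

**Step 4: Solve the error recursion.** For $t<\sigma$, put $\vartheta_t=\lambda_t+\Lambda^{-2}$ and
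$$\mathcal P_tv(x)=\int K_r(S_tx-S_ty)\,v(y)f(y)\,dy .$$
Since $\widehat K_r\ge0$, this operator is self-adjoint and positive semidefinite on $L^2(f)$. Since $K_r\ge0$, its norm on both $L^2(f)$ and $L^\infty$ is at most $\|u_t\|_\infty\le1+C\vartheta_t$.

By (17), Step 3, and a change of variables,
$$\int K_r(S_tx-S_ty)\,(1+q_t(y))\,g_t(y)\,dy=1+q_t(x)+O(h).$$
Substituting $f=(1+q_t)(g_t-fw_t)$ into $b_t(S_tx)=\int K_r(S_tx-S_ty)f(y)\,dy-1$ gives
$$b_t\circ S_t=q_t-\mathcal P_t\big((1+q_t)w_t\big)+O(h).$$
Also $\bar g_{t+1}-\bar g_t=\gamma\bar g_tq_t$. It follows that
$$w_{t+1}=(I-\gamma\mathcal A_t)w_t+\frac{M_{t+1}-M_t}f+O(\gamma h),\qquad
\mathcal A_tv:=\frac{g_t}f\,\mathcal P_t\big((1+q_t)v\big)-q_tv .$$

Both $|g_t/f-1|$ and $|q_t|$ are at most $C\vartheta_t$. Hence $\|\mathcal A_t-\mathcal P_t\|\le C\vartheta_t$ on both spaces, and
$$\|I-\gamma\mathcal A_t\|_{L^2(f)}\le1+C\gamma\vartheta_t,\qquad
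\|I-\gamma\mathcal A_t\|_{L^\infty}\le1+\gamma+C\gamma\vartheta_t .$$
Since $\sum_t\gamma\vartheta_t\le2$, products of consecutive factors have norm at most $C$ on $L^2(f)$ and at most $Ce^\tau$ on $L^\infty$.

By (18), the function $\tilde w_t=w_t-M_t/f$ satisfies $\tilde w_1=0$ and
$$\tilde w_{t+1}=(I-\gamma\mathcal A_t)\tilde w_t+O(\gamma\Lambda^{3/2}h),$$
with the error measured in the supremum norm. Iterating gives, for all $t\le\sigma$,
$$\|w_t\|_{L^2(f)}\le C\Lambda^{5/2}h,\qquad\|w_t\|_\infty\le Ce^\tau\Lambda^{5/2}h=C\Lambda^{-5/2}.$$

For large $n$, neither stopping condition holds at time $\sigma$, so $\sigma=n+1$. Finally, $\lambda_{n+1}\le e^{-\tau}=\Lambda^5h$, and $g_{n+1}$ is bounded below. Therefore
$$\mathrm{KL}(f\,\|\,g_{n+1})\le\int\frac{(f-g_{n+1})^2}{g_{n+1}}\le C\big(\lambda_{n+1}^2+\|w_{n+1}\|_{L^2(f)}^2\big)\le C\Lambda^{10}h^2 . \qquad∎$$

## Appendix B: Details for Computing the Flow

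Layer $t$ is specified by its directions and by the point $S_t(X_t)$. Step $t$ consists of three operations.

1. Pass $X_t$ through the stored layers $T_1,\ldots,T_{t-1}$ to obtain $S_t(X_t)$.
2. Draw $m$ directions from $\pi_{r_t}$. Their coordinates are independent discrete Gaussian variables.
3. Store the layer (1).

Training on $n$ samples thus takes $O(n^2md)$ arithmetic operations and sine evaluations, in addition to drawing the directions. The estimate is evaluated as
$$g_{n+1}(x)=\prod_{t\le n}\det\big(I+B_t(S_tx)\big).$$
To sample from it, draw a uniform point and invert the layers in reverse order. The equation $T_t(x)=y$ is solved by iterating $x\leftarrow y-(T_t(x)-x)$, which is a contraction with factor at most $1/2$.
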